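# A MINIMAX RECURSIVE FILTER IN THE SPACE OF SPD MATRICES UNDER VARIANCE BOUNDS ON THE NOISE

Claude

*Autonomous unpublished manuscript*

**Keywords.** Intrinsic recursive filter; Symmetric positive definite matrices; Riccati recursion; Minimax lower bound; Busemann function

In this paper, we determine how accurately a moving point in the space $P_n$ of $n\times n$ symmetric positive definite (SPD) matrices can be tracked when the state and observation noises are only known to be conditionally centred, in the sense of the Karcher expectation, with mean squares at most $q$ and $r$. For every $n\ge2$ and every initial mean squared error bound $p_0>0$, the minimax mean squared error is given exactly by

$$\frac1{p_k}=\frac1{(\sqrt{p_{k-1}}+\sqrt q)^2}+\frac1r ,$$

and it is attained by one geodesic step per frame. Its steady state grows as $r^{2/3}$, whereas that of the Kalman filter grows as $r^{1/2}$. When the state is a prescribed centred isotropic random walk of finite variance, a refined recursion is within a factor $1.7$ of the steady state minimax error. For the generalized normal random walk of Cheng and Vemuri with $n\ge2$, we construct i.i.d. anisotropic observation noise under which even the exact Bayes filter has error of order $r^{2/3}$ as $r\to\infty$.

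## 1. Introduction

Covariance descriptors and diffusion tensors take values in $P_n$, and a noisy time sequence of them calls for a filter that respects the geometry of this space. Cheng and Vemuri [5] proposed the intrinsic recursive filter (IRF), which follows an approximate posterior mode by computing a Karcher mean of three matrices and then taking a geodesic step. The IRF carries no estimate of its own error. They left a covariance update to future work, and described the intrinsic extension of the Kalman filter as an open problem.

The Kalman filter has two properties that one may try to extend [1]. The first is that it computes the exact posterior under Gaussian noise. On $P_n$, exact posteriors are available for the Wishart models of Uhlig [14] and of Windle and Carvalho [15], and an approximate Kalman filter for general manifolds was given in [8]. The second property involves no densities. For a scalar state and *any* conditionally centred noises of variances $q$ and $r$, the Kalman filter guarantees the mean squared error

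$$1/p_k=1/(p_{k-1}+q)+1/r, \tag{1.1}$$

and no filter guarantees less. We study this second property.

Several related upper bounds are known. For a motionless target in a space of nonpositive curvature, Sturm [12, Theorem 4.7] bounded the mean squared error of the inductive mean by $r/k$, which is the Euclidean value. Schötz [11] bounded the error of weighted Fréchet means of independent, non-identically distributed data, taking the mean of the weighted mixture as the target. Maass et al. [10] obtained tracking bounds for an online optimization algorithm on manifolds, with constants that depend on the curvature. In Euclidean space, Cutler, Drusvyatskiy and Harchaoui [6] proved a tracking bound of order $(\sqrt q\,r)^{2/3}$ for large $r$ when the motion need *not* be centred. For centred motion, Eq. 1.1 improves this to $\sqrt{qr}$. These results leave open whether the same improvement is possible on $P_n$.

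In this paper we show that it is not, and we find the recursion that replaces Eq. 1.1. Curvature adds one term, $2v\sqrt{p_{k-1}}$, to the predicted variance, where $v\le\sqrt q$ is a drift defined by Busemann functions. We then prove three lower bounds under increasingly strict conditions on the noise.

1. For $n\ge2$, over all models obeying the moment bounds, the recursion is exactly minimax at every frame.
2. For each fixed centred isotropic random walk of finite variance, with only the observation noise unknown, its steady state is minimax within a factor $1.7$.
3. For the random walk of [5] with $n\ge2$, the order $r^{2/3}$ is necessary even under i.i.d. observation noise with a known smooth density.

The lower bounds hold for all filters, whatever their memory or cost. In particular they cover the IRF with any weights and window, and particle filters.

Some of our tools are borrowed. The measurement step uses Sturm's argument. Expressing the escape rate of a random walk as the mean of a boundary function goes back to Furstenberg [7]. The examples use inverse probability weighting [9] and Le Cam's two point method [13]. To our knowledge, the recursion with the drift term and the three lower bounds are new.

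Section 2 gives the geometric background and the dynamic model. Section 3 presents the filter, Section 4 the lower bounds, and Section 5 a discussion. The proofs are in the appendices.

## 2. A Second-Order Dynamic Model on $P_n$

### 2.1. Riemannian Geometry on $P_n$

We use the $GL$-invariant distance $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. The geodesic through $X$ and $Y$ is

$$X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2},\qquad t\in\mathbb R .$$

The following facts are standard [3, 4, 12]. We have $\|\log X-\log Y\|_F\le d(X,Y)$ and, for $0\le t\le1$,

$$d^2(Z,X\#_tY)\le(1-t)d^2(Z,X)+t\,d^2(Z,Y)-t(1-t)d^2(X,Y). \tag{2.1}$$

A random matrix $Y$ with $\mathbb E\,d^2(I,Y)<\infty$ has a unique Karcher expectation $M$, the minimizer of $\mathbb E\,d^2(\cdot,Y)$. It is characterized by $\mathbb E\operatorname{Log}_MY=0$, and for every $Z$,

$$\mathbb E\,d^2(Z,Y)\ge d^2(Z,M)+\mathbb E\,d^2(M,Y). \tag{2.2}$$

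We identify vectors in $\mathbb R^n$ with diagonal matrices. Each $X$ has a unique factorization $X=Ne^{H(X)}N^\top$ with $N$ unit lower triangular and $H(X)\in\mathbb R^n$. Its Cholesky factor is $Ne^{H(X)/2}$. The sum of the first $i$ entries of $H(X)$ is $\log\Delta_i(X)$, where $\Delta_i$ is the $i$-th leading principal minor.

If $L$ is a Cholesky factor, then $H(LYL^\top)=H(LL^\top)+H(Y)$. By Weyl's majorant theorem [2] applied to the Cholesky factor, $H(X)$ is majorized by the vector of log eigenvalues of $X$. These two facts give

$$|H(X)-H(Y)|\le d(X,Y). \tag{2.3}$$

Finally, for $G\in\mathbb R^n$, invariance of the distance gives

$$d(e^G,Ne^GN^\top)=d(I,\tilde N\tilde N^\top),\qquad \tilde N=e^{-G/2}Ne^{G/2}. \tag{2.4}$$

The entries of $\tilde N$ are $N_{ab}e^{(G_b-G_a)/2}$. For fixed $N$, the distance in Eq. 2.4 therefore tends to zero when all the differences $G_{i+1}-G_i$ tend to $+\infty$.

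### 2.2. The Drift of a Distribution

For a unit tangent vector $U$ at $X$, the Busemann function is

$$b_{X,U}(Y)=\lim_{t\to\infty}\big(d(\operatorname{Exp}_X(tU),Y)-t\big).$$

It is jointly continuous in its arguments [4, Chapter II.8]. We define the *drift* of a random matrix $Y$ from $X$ by

$$\beta=\sup_{\|U\|=1}\mathbb E\,b_{X,U}(Y).$$

The triangle inequality gives $b_{X,U}+b_{X,-U}\ge0$ and $b_{X,U}(Y)\le d(X,Y)$. Hence

$$0\le\beta\le\mathbb E\,d(X,Y). \tag{2.5}$$

In Euclidean space Busemann functions are affine, so centred noise has no drift. On $P_n$ it may have positive drift. The drift enters the tracking problem through the following lemma, proved in Appendix A.

**Lemma 2.1.** *If $Y$ has a finite second moment and drift $\beta$ from $X$, then for every $Z\in P_n$,*

$$\mathbb E\,d^2(Z,Y)\le d^2(Z,X)+2\beta\,d(Z,X)+\mathbb E\,d^2(X,Y).$$

### 2.3. The Dynamic Model

Fix $g,h\in GL(n)$, an initial guess $\hat X_0\in P_n$, and numbers $p_0\ge0$, $q_k>0$, $r_k>0$ and $0\le v_k\le\sqrt{q_k}$. A model consists of states $X_0,X_1,\dots$ and observations $Y_1,Y_2,\dots$ adapted to a filtration $(\mathcal F_k)$. We call it *admissible* if the following hold.

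- **(A0)** $\mathbb E\,d^2(\hat X_0,X_0)\le p_0$.
- **(A1)** Given $\mathcal F_{k-1}$, the state $X_k$ has Karcher expectation $gX_{k-1}g^\top$. Moreover $\mathbb E\,d^2(gX_{k-1}g^\top,X_k)\le q_k$ and $\mathbb E\beta_k^2\le v_k^2$, where $\beta_k$ is the conditional drift of $X_k$ from $gX_{k-1}g^\top$.
- **(A2)** Given $\mathcal F_{k-1}$ and $X_k$, the observation $Y_k$ has Karcher expectation $hX_kh^\top$. Moreover $\mathbb E\,d^2(hX_kh^\top,Y_k)\le r_k$.

The moment bounds are unconditional. By Eq. 2.5, the drift condition is automatic when $v_k=\sqrt{q_k}$, so this choice describes the case in which only variances are known.

A *filter* is any sequence of estimates $Z_k\in P_n$ depending measurably on $Y_1,\dots,Y_k$ and possibly on independent randomness. Its *error* at frame $k$ is $\mathbb E\,d^2(Z_k,X_k)$.

Acting on $X_k$ by $\hat X_0^{-1/2}g^{-k}$ and on $Y_k$ by $\hat X_0^{-1/2}g^{-k}h^{-1}$ reduces the problem to $g=h=\hat X_0=I$. We use this normalization everywhere except in the statement of the algorithm.

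### 2.4. Isotropic Random Walks

Call $W$ *isotropic* if $uWu^\top$ has the law of $W$ for all $u\in O(n)$. In that case $\mathbb E\log W$ is a multiple of $I$, so $W$ has Karcher expectation $I$ exactly when $\mathbb E\log\det W=0$.

A *centred isotropic random walk* is a process

$$X_0=I,\qquad X_k=L_{k-1}W_kL_{k-1}^\top. \tag{2.6}$$

Here $L_k$ is the Cholesky factor of $X_k$, and $W_k$ is a copy, independent of $\mathcal F_{k-1}$, of an isotropic $W$ with Karcher expectation $I$ and variance $q=\mathbb E\,d^2(I,W)\in(0,\infty)$. By isotropy, any other factor of $X_{k-1}$ gives the same transition law, so this law is $GL$-invariant.

The state model of [5, Eq. 2.15] is the case $W\sim\mathcal N(I,\omega^2)$. The generalized normal law $\mathcal N(M,\omega^2)$ has density proportional to $\exp(-d^2(M,\cdot)/2\omega^2)$ with respect to the invariant measure. Its normalizing constant does not depend on $M$ [5, Theorem 2.1]. The next lemma is also proved in Appendix A.

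**Lemma 2.2.** *Let $W$ be as above and put $\Lambda=\mathbb E H(W)$. Then $\Lambda_1\ge\dots\ge\Lambda_n$, and the drift of $W$ from $I$ is $v=|\Lambda|$.*

*If $W\sim\mathcal N(I,\omega^2)$ and $n\ge2$, then $\Lambda$ is strictly decreasing, $\Lambda_{n+1-i}=-\Lambda_i$, and*

$$0<v\le\omega^2\sqrt{(n^3-n)/12}.$$

Thus the walk satisfies (A1) with $q_k=q$ and $v_k=v$.

## 3. The Tracking Algorithm on $P_n$

### 3.1. The State and Variance Updates

The filter stores one matrix $\hat X_k$ and one number $p_k$.

> **Tracking Algorithm**
>
> - Step 1. Predict the variance: $\;p_k^-=p_{k-1}+2v_k\sqrt{p_{k-1}}+q_k$.
> - Step 2. Compute the gain: $\;K_k=p_k^-/(p_k^-+r_k)$.
> - Step 3. Update the state: $\;\hat X_k=(g\hat X_{k-1}g^\top)\,\#_{K_k}\,(h^{-1}Y_kh^{-\top})$.
> - Step 4. Update the variance: $\;p_k=(1-K_k)p_k^-$.

Step 3 has the same form as the last step of the IRF [5, Eq. 3.8], with a different weight and no preceding Karcher mean. For $v_k=0$ the variance recursion is Eq. 1.1, and for $v_k=\sqrt{q_k}$ it is the one in the abstract. The following theorem and its corollary are proved in Appendix B.

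**Theorem 3.1.** *In every admissible model, $\mathbb E\,d^2(\hat X_k,X_k)\le p_k$ for all $k$.*

### 3.2. The Steady State

**Corollary 3.2.** *If $(q_k,v_k,r_k)=(q,v,r)$ for all $k$, then $p_k$ converges to the unique root $p_*\in(0,r)$ of*

$$p^2=(r-p)(q+2v\sqrt p). \tag{3.1}$$

*For fixed $q$ and fixed $v>0$, we have $p_*\sim(2vr)^{2/3}$ as $r\to\infty$.*

## 4. Lower Bounds on the Tracking Error

The first two examples use a sensor that either returns a stale value $A$ or overshoots to compensate. For $0<\kappa<1$, let

$$Y=\begin{cases}A&\text{with probability }1-\kappa,\\ A\#_{1/\kappa}X&\text{with probability }\kappa.\end{cases} \tag{4.1}$$

The two values of $\operatorname{Log}_XY$ are $\operatorname{Log}_XA$ and $-\frac{1-\kappa}{\kappa}\operatorname{Log}_XA$. So $Y$ has Karcher expectation $X$ and variance

$$\mathbb E\,d^2(X,Y)=\frac{1-\kappa}{\kappa}\,d^2(A,X). \tag{4.2}$$

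### 4.1. The Exact Minimax Error

**Theorem 4.1.** *Let $n\ge2$, $p_0>0$ and $0<v_k\le\sqrt{q_k}$. For every horizon $k_0$ and every $\delta>0$, there is an admissible model in which every filter has error at least $p_k-\delta$ at all frames $k\le k_0$. Consequently, for every $k$,*

$$\inf_{\text{filters}}\ \sup_{\text{admissible models}}\mathbb E\,d^2(Z_k,X_k)=p_k .$$

The example lies in a copy of $P_2$ and spends its variance on a rare event. In high dimension and at large noise, the same constants are needed even if the conditional variances are bounded almost surely.

**Corollary 4.2.** *Let $p_0>0$ and $v_k=\sqrt{q_k}$, and fix $k_0$ and $\delta>0$. For all sufficiently large $m$ there is a model on $P_{2m}$, admissible for the parameters $(mp_0,mq_k,\sqrt{mq_k},mr_k)$, with the following properties.*

- *The conditional variances in (A1) and (A2) are almost surely at most $mq_k$ and $mr_k$.*
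- *Every filter has error at least $m(p_k-\delta)$ at all frames $k\le k_0$.*

For these parameters Theorem 3.1 gives the upper bound $mp_k$. Both results are proved in Appendix C.

### 4.2. A Prescribed Motion Model

In Theorem 4.1 the motion is chosen to be difficult. We now fix the motion and let only the sensor vary. The proof is in Appendix D.

**Theorem 4.3.** *Let the state be any centred isotropic random walk on $P_n$, with step variance $q$ and drift $v$. Let $r>0$, and let $p_*$ solve Eq. 3.1. There are observations satisfying (A2) with $r_k=r$ such that every filter obeys*

$$\liminf_{k\to\infty}\mathbb E\,d^2(Z_k,X_k)\ge p_*/1.7 .$$

*For a fixed walk with $v>0$, the constant $1.7$ can be replaced by $2^{1/3}+o(1)$ as $r\to\infty$.*

So the step distribution and the dimension affect the minimax error only through $q$ and $v$, up to the factor $1.7$.

### 4.3. Independent and Identically Distributed Noise

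The sensor in Theorem 4.3 has memory. Our last example is a time-homogeneous hidden Markov model with smooth positive densities and constant conditional variances. The proof is in Appendix E.

**Theorem 4.4.** *Fix $n\ge2$ and $\omega>0$. Let the state be the walk of Eq. 2.6 with $W\sim\mathcal N(I,\omega^2)$, and let $v>0$ be its drift. For all sufficiently large $r$ there is a mixture $\nu_r$ of two generalized normal laws, with Karcher expectation $I$ and variance at most $r$, that has the following property. If*

$$Y_k=L_k\,\Xi_k\,L_k^\top,$$

*where the $\Xi_k$ are i.i.d. with law $\nu_r$ and independent of the walk, then every filter obeys*

$$\liminf_{k\to\infty}\mathbb E\,d^2(Z_k,X_k)\ge\Big(2-\frac4e-o(1)\Big)(vr)^{2/3}.$$

*The term $o(1)$ tends to zero as $r\to\infty$ and does not depend on the filter.*

This model is admissible. Together with Corollary 3.2, the theorem places its long-run Bayes error between $0.52\,(vr)^{2/3}$ and $1.59\,(vr)^{2/3}$ for large $r$. In Euclidean space, centred i.i.d. noises with the same variances allow a long-run error of at most $\sqrt{qr}$.

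## 5. Discussion and Conclusion

We gave a closed form intrinsic filter with a scalar variance update, and proved that it is exactly minimax under second-moment bounds on $P_n$ for $n\ge2$. Longer windows, iterated means and particles cannot improve its worst-case error in this class.

Negative curvature affects the two halves of the Kalman recursion differently. Eqs. 2.1 and 2.2 show that it does no harm when a measurement is absorbed. In the prediction step, however, a centred move can carry the target away from the current estimate at a linear rate. Knowing that the target is receding does not reveal where it has gone, and the examples turn this into an error that no filter can remove.

Our lower bounds concern what can be guaranteed from means and variances. They do not apply to the particular isotropic observation density of [5, Eq. 2.16], for which a filter may do better. The noise in Theorem 4.4 is invariant under the group of Cholesky factors, but not under all of $GL(n)$. Also, for a fixed walk with $v>0$, Theorem 4.3 and Corollary 3.2 only locate the large-$r$ minimax constant in front of $(vr)^{2/3}$ between $2^{1/3}$ and $2^{2/3}$. We have not determined its value.

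## Appendix A. Proof of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** Write $Z=\operatorname{Exp}_X(sU)$ with $\|U\|=1$ and $s=d(Z,X)$. For fixed $Y$, the function

$$f(t)=d^2(\operatorname{Exp}_X(tU),Y)-t^2$$

is convex by Eq. 2.1, and $f(t)/t\to2b_{X,U}(Y)$ as $t\to\infty$. The difference quotients of a convex function increase, so $f(s)\le f(0)+2s\,b_{X,U}(Y)$. Taking expectations proves the lemma. ∎

**Proof of Lemma 2.2.**

*Ordering.* The number $e^{H_i(W)}$ is the conditional variance of coordinate $i$, given coordinates $1,\dots,i-1$, in a Gaussian vector with covariance $W$. Let $W'$ be $W$ with coordinates $i$ and $i+1$ exchanged. Conditioning reduces variance, so $H_{i+1}(W)\le H_i(W')$. Since $W'$ has the law of $W$, we get $\Lambda_{i+1}\le\Lambda_i$.

Equality of the two conditional variances requires the partial covariance of coordinates $i$ and $i+1$ to vanish. If $W$ has a density this is a null event, and then $\Lambda_{i+1}<\Lambda_i$.

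*Drift.* Let $a$ be a strictly decreasing unit vector and let $Y=Ne^{H(Y)}N^\top$. By Eq. 2.4, $d(e^{-ta},Ne^{-ta}N^\top)\to0$ as $t\to\infty$. Also $d(Ne^{-ta}N^\top,Y)=|H(Y)+ta|$. Therefore

$$b_{I,-a}(Y)=\langle a,H(Y)\rangle .$$

By continuity this holds for all weakly decreasing unit vectors $a$. Every unit tangent vector at $I$ equals $-uau^\top$ for such an $a$ and some $u\in O(n)$. Isotropy now shows that the drift is $\sup_a\langle a,\Lambda\rangle=|\Lambda|$.

*Symmetry.* Let $W\sim\mathcal N(I,\omega^2)$ and $n\ge2$. Then $\Lambda$ is strictly decreasing, so $v>0$. Inversion is an isometry fixing $I$, so $W^{-1}$ has the law of $W$. Let $\Pi$ be the permutation matrix that reverses the coordinates. If $W$ has Cholesky factor $C$, then $\Pi W^{-1}\Pi$ has Cholesky factor $\Pi C^{-\top}\Pi$. Hence $\Lambda_{n+1-i}=-\Lambda_i$.

*Upper bound on $v$.* In the coordinates $W=Ne^HN^\top$, the invariant measure is proportional to $e^{\langle\rho,H\rangle}dN\,dH$, where $\rho_i=(n+1-2i)/2$ and $|\rho|^2=(n^3-n)/12$. Put $a=\Lambda/v$ and

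$$\phi(t)=d^2(I,Ne^{H+ta}N^\top).$$

The curve $t\mapsto Ne^{H+ta}N^\top$ is a unit speed geodesic, so $\phi(t)-|H+ta|^2$ is convex by Eq. 2.1. By Eq. 2.4 this function is $o(|t|)$ as $t\to-\infty$. It is therefore nondecreasing, which gives $\phi'(0)\ge2\langle a,H\rangle$.

Integration by parts in the direction $a$ gives $\mathbb E\,\phi'(0)=2\omega^2\langle\rho,a\rangle$. Here the boundary terms vanish by Eq. 2.3, and $|\phi'(0)|\le2d(I,W)$ is integrable. It follows that $v=\langle a,\Lambda\rangle\le\omega^2|\rho|$. ∎

## Appendix B. Proof of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** The bound holds at $k=0$ by (A0). Assume it holds at $k-1$. Apply Lemma 2.1 conditionally on $\mathcal F_{k-1}$, and then the Cauchy–Schwarz inequality:

$$\mathbb E\,d^2(\hat X_{k-1},X_k)\le p_{k-1}+2\,\mathbb E\big[\beta_k\,d(\hat X_{k-1},X_{k-1})\big]+q_k\le p_k^- .$$

Put $a=\mathbb E\,d^2(\hat X_{k-1},X_k)$, $b=\mathbb E\,d^2(X_k,Y_k)$ and $K=K_k$. Applying Eq. 2.2 conditionally on $\mathcal F_{k-1}$ and $X_k$ gives $\mathbb E\,d^2(\hat X_{k-1},Y_k)\ge a+b$. By Eq. 2.1,

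$$\begin{aligned}\mathbb E\,d^2(\hat X_k,X_k)&\le(1-K)a+Kb-K(1-K)(a+b)\\&=(1-K)^2a+K^2b\\&\le(1-K)^2p_k^-+K^2r_k=p_k .\qquad∎\end{aligned}$$

**Proof of Corollary 3.2.** The map $\Phi:p_{k-1}\mapsto p_k$ is continuous and increasing, with values in $(0,r)$. For $0<p<r$, the sign of $\Phi(p)-p$ is that of $F(p)-1$, where

$$F(p)=\frac{(r-p)(q+2v\sqrt p)}{p^2}. \tag{B.1}$$

On this interval $F$ decreases strictly from $\infty$ to $0$. So $\Phi$ has exactly one fixed point, and its iterates converge to it monotonically.

For fixed $q$ and $v>0$, Eq. 3.1 gives $p_*\to\infty$ and $p_*=O(r^{2/3})$ as $r\to\infty$. Substituting these back gives $p_*^{3/2}\sim2vr$. ∎

## Appendix C. Proof of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** The matrices $\operatorname{diag}(A,I_{n-2})$ with $A\in P_2$ and $\det A=1$ form a totally geodesic hyperbolic plane $\mathcal S$ of curvature $-1/2$. A right triangle in $\mathcal S$ with legs $x,y$ and hypotenuse $z$ satisfies

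$$\cosh(z/\sqrt2)=\cosh(x/\sqrt2)\cosh(y/\sqrt2).$$

Since $\sqrt2\log4<2$, this implies

$$\max(x,\;x+y-2)\le z\le x+y. \tag{C.1}$$

*The model.* Take $0<\varepsilon<1/2$ so small that $D_0=\sqrt{p_0/\varepsilon}>2$. With probability $1-\varepsilon$ let $X_0=I$. Otherwise let $X_0$ be a fixed point of $\mathcal S$ at distance $D_0$ from $I$. Then (A0) holds.

Call the target *hidden* at frame $k$ on the event

$$\mathcal H_k=\{X_0\ne I,\ Y_1=\dots=Y_k=I\}.$$

Outside $\mathcal H_{k-1}$, set $Y_k=X_k=X_{k-1}$. To describe the model on $\mathcal H_{k-1}$, put

$$D=d(I,X_{k-1}),\qquad\theta_k=\frac{v_k^2}{q_k}\in(0,1],\qquad\lambda_k=\frac{q_k}{v_k\sqrt{p_{k-1}}}.$$

With probability $1-\theta_k$ the target stays where it is. With probability $\theta_k$ it moves a distance $\lambda_kD$ in $\mathcal S$, perpendicular to the geodesic from $I$ to $X_{k-1}$, choosing either side with equal probability. Then $Y_k$ is drawn from Eq. 4.1 with $A=I$, $X=X_k$ and $\kappa=K_k$. Both noises are conditionally centred.

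*Admissibility.* Let

$$a_k=\mathbb E[d^2(I,X_k);\mathcal H_k],\qquad a_k^-=\mathbb E[d^2(I,X_k);\mathcal H_{k-1}].$$

Then $a_0=p_0$ and $a_k=(1-K_k)a_k^-$. By Eq. C.1, a hidden target always has $D\ge D_0$. After a move, its distance from $I$ therefore lies between $(1-2/D_0)(1+\lambda_k)D$ and $(1+\lambda_k)D$. Also

$$1-\theta_k+\theta_k(1+\lambda_k)^2=1+\frac{2v_k}{\sqrt{p_{k-1}}}+\frac{q_k}{p_{k-1}}=\frac{p_k^-}{p_{k-1}} .$$

Induction on $k$ now gives

$$a_k^-\le p_k^-,\qquad(1-2/D_0)^{2k}p_k\le a_k\le p_k. \tag{C.2}$$

Using Eqs. 2.5, 4.2 and C.2, we obtain the three moment bounds:

$$\begin{aligned}\mathbb E\,d^2(X_{k-1},X_k)&=\theta_k\lambda_k^2a_{k-1}\le q_k,\\ \mathbb E\beta_k^2&\le\theta_k^2\lambda_k^2a_{k-1}\le v_k^2,\\ \mathbb E\,d^2(X_k,Y_k)&=\frac{1-K_k}{K_k}\,a_k^-\le r_k .\end{aligned}$$

*The error.* By conditioning on its independent randomness, we may assume the filter is deterministic. Let $z$ be the distance from $I$ to its output on the data $Y_1=\dots=Y_k=I$. These data occur both on $\{X_0=I\}$ and on $\mathcal H_k$, and $\mathbb P(\mathcal H_k)\le\varepsilon$. By the triangle and Cauchy–Schwarz inequalities, the error is at least

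$$\begin{aligned}(1-\varepsilon)z^2+\mathbb E[(d(I,X_k)-z)^2;\mathcal H_k]&\ge(1-\varepsilon)z^2-2z\sqrt{\varepsilon a_k}+a_k\\&\ge\frac{1-2\varepsilon}{1-\varepsilon}\,a_k .\end{aligned}$$

By Eq. C.2, the right side tends to $p_k$ as $\varepsilon\to0$, for each $k\le k_0$. Theorem 3.1 gives the matching upper bound. ∎

**Proof of Corollary 4.2.** Apply the construction above in $P_2$, with $q_k$, $v_k^2$ and $r_k$ multiplied by $1-\eta$. The recursion is continuous in its parameters. So for small $\eta$ and $\varepsilon$, every filter has error at least $p_k-\delta/2$ for $k\le k_0$. Up to frame $k_0$ this model takes finitely many values, all in some closed ball $\mathcal B\subset P_2$.

Place $m$ independent copies in the diagonal blocks of a matrix in $P_{2m}$. Squared distances add over blocks, and both noises remain conditionally centred.

Projection onto the closed convex set $\mathcal B^m$ does not increase distances to points of that set [4, Proposition II.2.4]. We may therefore restrict to filters with values in $\mathcal B^m$. Their loss is at most $cm$, where $c$ does not depend on $m$. For estimating one block, the other blocks supply only independent randomness, so the total error is at least $m(p_k-\delta/2)$.

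Each conditional variance in the product model is a sum of $m$ i.i.d. bounded variables with mean at most $(1-\eta)q_k$ or $(1-\eta)r_k$. Its value is determined before the corresponding noise is drawn. Switch off all noise from the first time such a sum exceeds $mq_k$ or $mr_k$, respectively, and in any case after frame $k_0$.

The modified model is conditionally centred and obeys the almost sure bounds. By the law of large numbers, it differs from the product model up to frame $k_0$ with probability $o(1)$ as $m\to\infty$. The error of every filter under consideration thus changes by $o(m)$, uniformly over these filters. ∎

## Appendix D. Proof of Theorem 4.3

*Growth of the walk.* Let $V_j=\mathbb E\,d^2(I,X_j)$. Eq. 2.2 gives $V_{j+1}\ge V_j+q$, and the triangle inequality gives $V_j\le j^2q$. Since $H(X_j)=\sum_{i\le j}H(W_i)$ has mean $j\Lambda$, Eq. 2.3 gives $V_j\ge j^2v^2$. Thus $V_j$ increases and

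$$\max(jq,\;j^2v^2)\le V_j\le j^2q. \tag{D.1}$$

Also $X_j$ is isotropic with $\mathbb E\log\det X_j=0$, so its Karcher expectation is $I$.

*The sensor.* Let $\xi_1,\xi_2,\dots$ be i.i.d. Bernoulli variables with mean $\kappa$, independent of the walk. Let $\mathcal F_k$ be generated by the states and these variables up to frame $k$. Let $\tau_k$ be the last $i\le k$ with $\xi_i=1$, or $0$ if there is none. Define

$$Y_k=\begin{cases}X_{\tau_{k-1}}&\text{if }\xi_k=0,\\ X_{\tau_{k-1}}\#_{1/\kappa}X_k&\text{if }\xi_k=1.\end{cases}$$

This is an instance of Eq. 4.1, so the observations are conditionally centred.

The variables $\xi_1,\dots,\xi_k$ and $X_0,\dots,X_{\tau_k}$ determine $Y_1,\dots,Y_k$. Given these variables, $X_k$ is the end of a walk of $k-\tau_k$ steps from $X_{\tau_k}$, and so has Karcher expectation $X_{\tau_k}$. Every filter therefore has error at least

$$\ell_k=\mathbb E\,V_{k-\tau_k}=\mathbb E\,V_{\min(J,k)},\qquad\mathbb P(J=j)=\kappa(1-\kappa)^j\quad(j\ge0).$$

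These numbers increase to $\ell=\mathbb E\,V_J$. We also have $\ell_k=(1-\kappa)\,\mathbb E\,d^2(X_{\tau_{k-1}},X_k)$. Eq. 4.2 then gives $\mathbb E\,d^2(X_k,Y_k)=\ell_k/\kappa\le\ell/\kappa$.

*Choice of $\kappa$.* Put $m=\mathbb EJ=(1-\kappa)/\kappa$, so that $\mathbb EJ^2=2m^2+m$. By Eq. D.1, $\ell/\kappa$ is continuous in $\kappa\in(0,1)$. It tends to $\infty$ as $\kappa\to0$ and to $0$ as $\kappa\to1$. Choose $\kappa$ with $\ell/\kappa=r$. Then (A2) holds and $m=(r-\ell)/\ell$.

Eq. D.1 gives $\ell\ge mq$ and $\ell\ge2m^2v^2$. Equivalently,

$$(r-\ell)\,q\le\ell^2,\qquad(r-\ell)\,2v\sqrt\ell\le\sqrt2\,\ell^2. \tag{D.2}$$

*Comparison with $p_*$.* If $1.7\ell\ge r$, then $p_*<1.7\ell$. Otherwise, Eqs. B.1 and D.2 give

$$F(1.7\ell)\le\frac{1+\sqrt{3.4}}{2.89}<1=F(p_*),$$

and again $p_*<1.7\ell$, because $F$ decreases.

Finally, fix a walk with $v>0$ and let $r\to\infty$. Theorem 3.1 and Corollary 3.2 show that $\ell\le p_*=o(r)$. The second inequality of Eq. D.2 then gives $\ell^{3/2}\ge(1-o(1))\sqrt2\,vr$. Hence $\ell\ge(2^{-1/3}-o(1))\,p_*$. ∎

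## Appendix E. Proof of Theorem 4.4

We construct two walks with the same law that end far apart but produce almost indistinguishable observations. Let $\sigma=\operatorname{diag}(1,-1,1,\dots)$ and $\gamma=\min_i(\Lambda_i-\Lambda_{i+1})$. By Lemma 2.2, $\gamma>0$. We first need a separation estimate.

**Lemma E.1.** *For the walk in Theorem 4.4,*

$$\lim_{x\to\infty}\ \sup_{j\ge0}\ \mathbb P\Big(d(X_j,\sigma X_j\sigma)<\frac2v\langle\Lambda,H(X_j)\rangle-x\Big)=0 .$$

**Proof.** By isotropy we may represent $X_j=ue^au^\top$, where $a$ is weakly decreasing and $u$ is an independent Haar orthogonal matrix. Let $\Pi$ reverse the coordinates, let $\bar a$ be $a$ in reverse order, and put $Q=\Pi u^\top\sigma u$. By invariance and Eq. 2.3,

$$d(X_j,\sigma X_j\sigma)=d(e^{\bar a},Qe^aQ^\top)\ge|H(Qe^aQ^\top)-\bar a| .$$

Since $Q$ is orthogonal, the Cauchy–Binet formula gives

$$\Delta_i(Q)^2\,e^{a_1+\dots+a_i}\le\Delta_i(Qe^aQ^\top)\le e^{a_1+\dots+a_i}.$$

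Taking logarithms and successive differences, we get

$$|H(Qe^aQ^\top)-a|\le\Gamma,\qquad\Gamma=2\sum_{i=1}^n\big|\log\Delta_i(Q)^2\big| .$$

The law of $\Gamma$ does not depend on $j$. To see that $\Gamma$ is finite, note that $\sigma$ and $\Pi$ are symmetric with the same eigenvalues, so $Q=I$ for some $u$. Changing the sign of one row of $u$ leaves $Q$ unchanged, so this happens in both components of $O(n)$. Thus each polynomial $\Delta_i(Q)$ vanishes identically on neither component, and it is nonzero almost surely.

By Lemma 2.2, $\langle\Lambda,\bar a\rangle=-\langle\Lambda,a\rangle$. Since $\Lambda$ decreases and $a$ majorizes $H(X_j)$,

$$|a-\bar a|\ge\frac1v\langle\Lambda,a-\bar a\rangle=\frac2v\langle\Lambda,a\rangle\ge\frac2v\langle\Lambda,H(X_j)\rangle .$$

The probability in the lemma is therefore at most $\mathbb P(\Gamma>x)$. ∎

**Proof of Theorem 4.4.**

*Step 1: the noise.* Let $B\sim\mathcal N(I,1)$ and $c^2=\mathbb E\,d^2(I,B)$. For $D\in\mathbb R^n$, the matrix $e^{D/2}Be^{D/2}$ has law $\mathcal N(e^D,1)$. Put

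$$\mu(D)=\mathbb E\log(e^{D/2}Be^{D/2}).$$

This matrix is diagonal, because the law is invariant under conjugation by diagonal sign matrices. Since $\log$ is 1-Lipschitz, $|\mu(D)-D|\le c$, and $\mu$ is continuous by dominated convergence. For any $y\in\mathbb R^n$, the map $D\mapsto y+D-\mu(D)$ sends the closed ball of radius $c$ about $y$ into itself. By Brouwer's theorem, $\mu(D)=y$ has a solution in that ball.

For an integer $T\ge2$, set $D^{(0)}=-T\Lambda$, and choose $D^{(1)}$ with $\mu(D^{(1)})=-(T-1)\mu(D^{(0)})$. The mixture

$$\nu=\Big(1-\frac1T\Big)\mathcal N(e^{D^{(0)}},1)+\frac1T\,\mathcal N(e^{D^{(1)}},1)$$

has mean logarithm zero, so its Karcher expectation is $I$. We have $|D^{(1)}|\le T^2v+Tc$, so its variance is at most

$$(Tv+c)^2+\frac{(T^2v+Tc+c)^2}{T}=v^2T^3\big(1+O(1/T)\big).$$

Let $T$ be the largest integer for which this bound is at most $r$, and let $\nu_r=\nu$. Then

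$$v^2T^2\sim(vr)^{2/3}\qquad(r\to\infty). \tag{E.1}$$

*Step 2: a second walk.* Label each frame $0$ or $1$ according to the mixture component that it uses. Fix $0<\eta<1$ and $0<\varepsilon<\eta\gamma/12$. Take $k\ge T$ and condition on all the labels. Let $J$ be the number of consecutive labels $0$ ending at frame $k$, and set

$$j=\min\big(J,\lfloor(1-\eta)T\rfloor\big).$$

All estimates below, as $T\to\infty$, are uniform in $k$, the labels and the filter.

Let $C_1,\dots,C_j$ be the Cholesky factors of $W_{k-j+1},\dots,W_k$, and put $R_s=C_1\cdots C_s$. Then $L_{k-j+s}=L_{k-j}R_s$. Define a second walk $X'$ by keeping the first $k-j$ steps and replacing each $C_l$ by $\sigma C_l\sigma$. By isotropy it has the same law as $X$. Its Cholesky factors are $L'_{k-j+s}=L_{k-j}\,\sigma R_s\sigma$.

Write $S_s=H(R_sR_s^\top)$, with $S_0=0$. This is a sum of $s$ i.i.d. vectors with mean $\Lambda$ and second moment at most $q$. Consider the event

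$$\Omega=\Big\{\max_{l\le j}|S_l-l\Lambda|\le\varepsilon T,\quad\max_{l\le j}d(I,C_lC_l^\top)\le\varepsilon T\Big\}.$$

Kolmogorov's maximal inequality, Markov's inequality and a union bound give $\mathbb P(\Omega)\ge1-2q/(\varepsilon^2T)$.

*Step 3: the observations can be coupled.* Given the walks and the labels, the observations of each walk are independent. Up to frame $k-j$ they have the same laws for both walks. At frame $k-j+s$, with $1\le s\le j$, their laws are $\mathcal N(A_s,1)$ and $\mathcal N(A'_s,1)$, where

$$A_s=L_{k-j}R_se^{-T\Lambda}R_s^\top L_{k-j}^\top,\qquad A'_s=L_{k-j}\,\sigma R_se^{-T\Lambda}R_s^\top\sigma\,L_{k-j}^\top .$$

Write $R_s=Ne^{S_s/2}$ with $N$ unit lower triangular, and put $G=S_s-T\Lambda$. Conjugation by $\sigma$ fixes $e^G$. So the triangle inequality and Eq. 2.4 give

$$d(A_s,A'_s)\le2\,d(e^G,Ne^GN^\top)=2\,d(I,\tilde N\tilde N^\top).$$

Let $U_l=C_le^{-(S_l-S_{l-1})/2}$ be the unit triangular part of $C_l$. Then

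$$\tilde N=\prod_{l=1}^s e^{z^{(l)}/2}\,U_l\,e^{-z^{(l)}/2},\qquad z^{(l)}=T\Lambda-(S_s-S_{l-1}).$$

On $\Omega$, both $C_l$ and $e^{-(S_l-S_{l-1})/2}$ have operator norm at most $e^{\varepsilon T/2}$. Hence the entries of $U_l$ are at most $e^{\varepsilon T}$ in absolute value.

Also on $\Omega$, the vector $z^{(l)}$ is within $2\varepsilon T$ of $(T-s+l-1)\Lambda$, and $T-s+l-1\ge\eta T$. For indices $a>b$ this gives

$$z^{(l)}_b-z^{(l)}_a\ge(\eta\gamma-4\varepsilon)T .$$

Every off-diagonal entry of every factor of $\tilde N$ therefore has absolute value at most

$$e^{3\varepsilon T-\eta\gamma T/2}\le e^{-\eta\gamma T/4}.$$

There are at most $T$ factors, so on $\Omega$,

$$\max_{s\le j}d(A_s,A'_s)=O\big(Te^{-\eta\gamma T/4}\big). \tag{E.2}$$

The laws $\mathcal N(A,1)$ and $\mathcal N(A',1)$ have the same normalizing constant. With $Y\sim\mathcal N(A,1)$, their Kullback–Leibler divergence is

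$$\tfrac12\,\mathbb E\big[d^2(A',Y)-d^2(A,Y)\big]\le c\,d(A,A')+\tfrac12d^2(A,A').$$

Sum this over $s$, and use Eq. E.2 and Pinsker's inequality. On $\Omega$, the conditional laws of the two observation sequences up to frame $k$ are then at total variation distance $o(1)$. Choose a maximal coupling of these laws, given the walks. The two sequences coincide with probability $1-o(1)$.

*Step 4: the error.* We have

$$d(X_k,X'_k)=d(R_jR_j^\top,\ \sigma R_jR_j^\top\sigma),$$

and $R_jR_j^\top$ has the law of $X_j$. By Lemma E.1 and the definition of $\Omega$, this distance is at least $2jv-3\varepsilon T$ with probability $1-o(1)$.

Run the filter on both observation sequences with the same independent randomness. When the sequences coincide, the outputs are the same matrix $Z$, and

$$d^2(Z,X_k)+d^2(Z,X'_k)\ge\tfrac12d^2(X_k,X'_k).$$

Given the labels, each walk together with its observations has the law prescribed by the model. Hence the conditional error of the filter is at least

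$$(1-o(1))\,(jv-2\varepsilon T)_+^2 .$$

It remains to average over the labels. For $i\le T\le k$ we have $\mathbb P(J\ge i)=(1-1/T)^i$. So $j/T$ converges in law to $\min(\zeta,1-\eta)$, where $\zeta$ is a standard exponential variable. Therefore

$$\liminf_{T\to\infty}\ \inf_{k\ge T}\ \inf_{\text{filters}}\frac{\mathbb E\,d^2(Z_k,X_k)}{T^2}\ge\mathbb E\big(v\min(\zeta,1-\eta)-2\varepsilon\big)_+^2 .$$

The model does not depend on $\varepsilon$ or $\eta$, so we may let $\varepsilon\to0$ and then $\eta\to0$. The right side tends to

$$v^2\int_0^12xe^{-x}\,dx=v^2\Big(2-\frac4e\Big).$$

Eq. E.1 completes the proof. ∎
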